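\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Undetectable Vibrations of a Flexible Satellite]{Undetectable Vibrations in a Nonlinear Flexible Satellite Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93C20, 93D15, 93B07, 74K10, 11K60}
\keywords{Flexible satellite, output feedback, detectability, output regulation, elastica, linearization principle.}

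\begin{document}

\begin{abstract}
We study a satellite made of a rigid hub and undamped inextensible booms of circular cross section, with all geometric nonlinearities retained. For two opposite booms and almost all values of the physical parameters, proportional-derivative attitude feedback makes the linearized model strongly and polynomially stable. We prove that the nonlinear model nevertheless has periodic motions of arbitrarily small energy during which the attitude of the hub is exactly constant. Hence no controller based on attitude measurements stabilizes it, even locally in the energy norm. This holds for almost all parameters if the bending law is linear, and for all parameters outside an explicit hypersurface if the law has a nonzero cubic term. For certain satellites with four booms, and for generic satellites with at least thirteen booms and a cubic term, there are such motions with the hub completely at rest. Finally, for a linear bending law, no controller based on hub measurements can bring the satellite to rest from all initial states under unknown sinusoidal disturbances above the first cantilever frequency.
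\end{abstract}

\maketitle

\section{Introduction}

This paper asks whether a flexible satellite without structural damping can be stabilized using sensors on its central body. The satellite has a rigid hub with center of mass $c(t)\in\R^3$, attitude $R(t)\in SO(3)$ and angular velocity $\Omega(t)$, so that $\dot Rv=\Omega\times Rv$ for $v\in\R^3$. The hub carries $N$ booms. Boom $j$ is an inextensible elastic curve $X_j(\xi,t)\in\R^3$, $0\le\xi\le L_j$, clamped to the hub at the point $b_j$ in the direction of the unit vector $d_j$. With $\bn_j$ and $\bmo_j$ denoting the internal force and moment, the equations of motion are (see \cite{Antman} for the rod theory)
\begin{equation}\label{eq:model}
\begin{gathered}
\rho_j\ddot X_j=\bn_j',\qquad \bmo_j'+X_j'\times\bn_j=0,\qquad |X_j'|=1,\\
X_j'\times X_j''=G_j\big(|\bmo_j|/D_j\big)\,\bmo_j/|\bmo_j|,\\
m\ddot c=\sum_{j}\bn_j(0,t)+u_1+w_{d1},\\
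\frac{d}{dt}\big(RJR^T\Omega\big)=\sum_j\big(\bmo_j(0,t)+Rb_j\times\bn_j(0,t)\big)+u_2+w_{d2},\\
X_j(0,t)=c+Rb_j,\qquad X_j'(0,t)=Rd_j,\qquad \bn_j(L_j,t)=\bmo_j(L_j,t)=0.
\end{gathered}
\end{equation}
Here $m$ and $J$ are the mass and the inertia matrix of the hub, and $\rho_j$ and $D_j$ are the linear density and the bending stiffness of boom $j$. The control $u=(u_1,u_2)$ and the disturbance $w_d=(w_{d1},w_{d2})$ each consist of a force and a torque. The booms bend equally in all directions, as tubes do. The bending law $G_j$ is smooth and odd, with $G_j'>0$ and
\[
G_j(s)=s+\beta_js^3+O(s^5).
\]
We call a boom \emph{Hookean} if $G_j(s)=s$, which gives Euler's elastica, and \emph{anharmonic} if $\beta_j\ne0$. Throughout, the booms are either all Hookean or all anharmonic. The energy
\begin{align*}
E={}&\frac m2|\dot c|^2+\frac12\Omega\cdot RJR^T\Omega\\
&+\sum_j\int_0^{L_j}\Big(\frac{\rho_j}2|\dot X_j|^2+D_j\int_0^{|\bmo_j|/D_j}sG_j'(s)\,ds\Big)d\xi
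\end{align*}
satisfies $\dot E=(u_1+w_{d1})\cdot\dot c+(u_2+w_{d2})\cdot\Omega$, so the model is impedance passive. The controller receives either the \emph{attitude measurement} $R$ or the \emph{full measurement} $(c,R)$, and may use their time derivatives. The control objective is
\[
E(t)\to0\quad\text{as}\quad t\to\infty .
\]

Our starting point is the work of Govindaraj, Humaloja and Paunonen \cite{GHP}. Their model is the planar linearization of \eqref{eq:model} with two identical opposite beams, to which viscous damping is added. They prove exponential stability and construct robust controllers, one of which relies only on passivity. The nonlinear model is passive as well, and in the linear theory passive controllers do not need damping, provided that every mode is visible from the hub. This suggests that a satellite whose modes are all visible can be stabilized from the hub, at least near rest. We show that it cannot in general, whatever controller is used.

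The first main contribution, Theorem \ref{thm:main}, concerns two opposite booms and the attitude measurement. For almost all parameters the linearized model is strongly and polynomially stabilized by proportional-derivative feedback. The nonlinear model, however, has smooth periodic solutions of arbitrarily small energy with $u=0$ and $R\equiv I$. We prove this for almost all parameters if the booms are Hookean, and for all parameters outside a hypersurface if they are anharmonic. No controller or observer can distinguish these solutions from rest.

The mechanism is as follows. A boom can whirl about its axis with a fixed shape. It then loads the hub at one frequency only, although the motion is nonlinear, and this frequency depends on the amplitude. With two booms there are two amplitudes to choose. One is used to make the frequencies equal, and the other to cancel the torques. In this way the nonlinearity restores a resonance that a generic choice of the parameters had removed from the linear model. The main technical step is a description of the whirling shapes that is uniform in the mode number.

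The second main contribution concerns the full measurement. Theorems \ref{thm:four} and \ref{thm:many} give satellites which vibrate while the hub is exactly at rest, although their linearizations are strongly stabilizable. The first has four booms. The second has at least thirteen in general position, and its vibrations require no symmetry and no arithmetic condition on the lengths. Theorem \ref{thm:reg} treats sinusoidal disturbances and covers the undamped spatial version of the satellite in \cite{GHP}. In the linear model the disturbance frequencies need only avoid the cantilever frequencies. For the nonlinear model with Hookean booms, global regulation to rest fails for every frequency above the lowest of these.

For linear models, strong stabilization of an undamped beam through an attached rigid body goes back to Littman and Markus \cite{LM}. Passive internal model controllers were developed in \cite{RW} and extended to strongly stable closed loops in \cite{Pau} and \cite{LZW}. The role of Diophantine conditions in observing several linear strings or beams from one node is treated in \cite{DZ}. For nonlinear spacecraft with finitely many modes, passive control is the subject of \cite{KJ}. Nonlinear body-beam systems without damping are studied in \cite{CdA} and \cite{KYZ}, with feedback laws that use the state of the beam. In \cite{RL} a geometrically exact beam is locally exponentially stabilized by feedback acting directly on one end. It is known from abstract examples that strong stability of a linearization need not pass to the nonlinear system \cite{ACM}. We are not aware of an earlier result in which this happens for generic parameters of a classical passive structure, and for all output feedback laws at once.

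Two ideas are borrowed. The boundary value problem for one whirling Hookean boom is the rotating rod problem of Odeh and Tadjbakhsh \cite{OT}, which follows Kolodner's work on the rotating string \cite{Kol}. The observation that an amplitude dependent frequency can tune a system into a state that does not radiate appears in optics, for finitely many nonlinear resonators, in the work of Bulgakov and Sadreev \cite{BS}.

Section \ref{sec:form} defines hidden motions, derives the whirling equations and puts the linearization in state space form. Section \ref{sec:two} proves the theorem on two booms. Section \ref{sec:full} treats the full measurement and output regulation, and Section \ref{sec:con} summarizes the results and their limits.

\subsection{Notation}
Dots denote time derivatives and primes denote spatial derivatives. We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. The constant $C$ may depend on the physical parameters and on a constant $K$ fixed in the statement concerned, but not on the frequency or the amplitude. For a frequency $\omega>0$ we set
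\[
\nu=\sqrt\omega,\qquad \sigma_j=(\rho_j/D_j)^{1/4},\qquad \ell_j=\sigma_jL_j,\qquad k_j=\sigma_j\nu,\qquad \Lambda_j=\ell_j\nu .
\]
Thus $D_jk_j^4=\rho_j\omega^2$ and $\Lambda_j=k_jL_j$. The two types of booms are treated together by means of the constants
\begin{equation}\label{eq:chi}
(p,\chi_j)=\begin{cases}\big(2,\,-1/(16\rho_jD_j)\big)&\text{for Hookean booms},\\[2pt] \big(1,\,3\beta_j\sigma_j^2/(32\rho_jD_j)\big)&\text{for anharmonic booms}.\end{cases}
\end{equation}
In both cases $\chi_j\neq0$. The index $j$ is omitted when only one boom is considered.

\section{Formulation of the Satellite Model}\label{sec:form}

The \emph{rest state} of \eqref{eq:model} is $c=0$, $R=I$, $X_j=b_j+\xi d_j$. Unless stated otherwise, $w_d=0$.

\subsection{Controllers and Hidden Motions}
A \emph{controller} is any rule that produces $u$ from the past of the measurement and from an internal state. It may be nonlinear, time-varying or infinite-dimensional. We require only that the rest state, together with some \emph{nominal} internal state, is an equilibrium of the closed loop. By the hub equations this means that the controller produces $u=0$ when it starts in its nominal state and the measurement stays at its rest value.

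\begin{definition}
A controller is \emph{locally stabilizing} if there is $E_0>0$ such that $E(t)\to0$ for every smooth closed-loop solution on $[0,\infty)$ that starts with the controller in its nominal state, the measurement at its rest value, and $E(0)<E_0$. It is \emph{globally stabilizing} if this holds with $E_0=\infty$.
\end{definition}

Local asymptotic stability in the energy norm, in any class of solutions containing the smooth ones, implies that the controller is locally stabilizing. The same holds for the global notions. Our negative results therefore need no existence theory for \eqref{eq:model}.

\begin{definition}
A \emph{hidden motion} is a smooth solution of \eqref{eq:model} with $u=w_d=0$ and $E>0$ along which the measurement stays at its rest value.
\end{definition}

\begin{lemma}\label{lem:hidden}
If there is a hidden motion, then no controller is globally stabilizing. If there are hidden motions of arbitrarily small energy, then no controller is locally stabilizing.
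\end{lemma}
\begin{proof}
Started in its nominal state, any controller responds to a hidden motion with $u=0$. So the motion is a closed-loop solution, and its energy is constant.
\end{proof}

\subsection{Whirling Booms}\label{sec:whirl}
Let $\be(t)$ be a unit vector orthogonal to $d$ that rotates about $d$ with angular speed $\omega$, in either sense. We look for a motion of one boom of the form
\begin{equation}\label{eq:ansatz}
\begin{gathered}
X=b+\Big(\int_0^\xi\cos\varphi\Big)d+w(\xi)\be(t),\\
\bn=F(\xi)\be(t),\qquad \bmo=M(\xi)\,d\times\be(t).
\end{gathered}
\end{equation}
Since $\ddot\be=-\omega^2\be$, the first two lines of \eqref{eq:model} hold if
\begin{equation}\label{eq:ode}
\varphi'=G(M/D),\qquad M'=-F\cos\varphi,\qquad F'=-\rho\omega^2w,\qquad w'=\sin\varphi .
\end{equation}
A solution of \eqref{eq:ode} with $\varphi(0)=0$ and $F(L)=M(L)=0$ will be called a \emph{profile}, and a \emph{cantilever profile} if also $w(0)=0$. For a profile, the boundary conditions in \eqref{eq:model} hold with $R=I$ and $c=w(0)\be(t)$. The force and the torque that the boom exerts on the hub are
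\begin{equation}\label{eq:load}
F(0)\,\be(t)\qquad\text{and}\qquad\big(M(0)d+F(0)b\big)\times\be(t).
\end{equation}

The satellite with \emph{two opposite booms} is given by
\begin{equation}\label{eq:two}
N=2,\qquad d_1=-d_2,\qquad b_j=r_jd_j .
\end{equation}
Let both booms whirl with the same vector $\be(t)$. By \eqref{eq:load}, two nonzero profiles of the same frequency give a hidden motion for the attitude measurement if
\begin{subequations}\label{eq:match}
\begin{gather}
w_1(0)=w_2(0)=-\frac{F_1(0)+F_2(0)}{m\omega^2},\label{eq:matchF}\\
M_1(0)+r_1F_1(0)=M_2(0)+r_2F_2(0).\label{eq:matchM}
\end{gather}
\end{subequations}
The hub then moves on a circle without turning.

\subsection{The Linearized Satellite System}\label{sec:lin}
Let $\theta$ be the axial vector of $(R-R^T)/2$ and let $x_j=X_j-b_j-\xi d_j$. The configuration space $V$ of the linearization consists of all $x=(c,\theta,x_1,\dots,x_N)$ in $\C^6\times\prod_jH^2(0,L_j;\C^3)$ with
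\[
d_j\cdot x_j'=0,\qquad x_j(0)=c+\theta\times b_j,\qquad x_j'(0)=\theta\times d_j .
\]
We define
\[
\|x\|_H^2=m|c|^2+\theta^*J\theta+\sum_j\rho_j\|x_j\|_{L^2}^2,\qquad \mathfrak a(x,x)=\sum_jD_j\|x_j''\|_{L^2}^2,
\]
and let $H$ be the completion of $V$ in the first norm. For the full measurement we put $\cC x=(c,\theta)$. For the attitude measurement we put $\cC x=\theta$ and use only the torque, so that $u=u_2$. The linearization of \eqref{eq:model} at rest is
\begin{equation}\label{eq:lin}
\langle\ddot x,\tilde x\rangle_H+\mathfrak a(x,\tilde x)=\langle u,\cC\tilde x\rangle\quad\text{for all }\tilde x\in V,\qquad y=\cC x,
\end{equation}
and we close the loop with
\begin{equation}\label{eq:pd}
u=-\kappa_1y-\kappa_2\dot y,\qquad\kappa_1,\kappa_2>0 .
\end{equation}
A torque does not affect the center of mass. For the attitude measurement we therefore restrict to the subspaces $V_0\subset V$ and $H_0\subset H$ that are $H$-orthogonal to the translations. For the full measurement, $V_0=V$ and $H_0=H$.

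In both cases $\mathfrak a(x,x)+\kappa_1|\cC x|^2$ is the square of an equivalent norm on $V_0$, which we use from now on, and $V_0$ is compactly embedded in $H_0$. The generator $\cA$ of the closed loop on $V_0\times H_0$ is a skew-adjoint operator with compact resolvent plus a bounded operator, and
\begin{equation}\label{eq:diss}
\re\langle\cA(x,\dot x),(x,\dot x)\rangle=-\kappa_2|\cC\dot x|^2 .
\end{equation}
Its contraction semigroup $T(t)$ is \emph{strongly stable} if $T(t)\to0$ strongly. It is \emph{polynomially stable} if in addition $\|T(t)\cA^{-1}\|=O(t^{-\alpha})$ for some $\alpha>0$. We use two known facts about bounded semigroups on Hilbert spaces. Strong stability holds if $\cA$ has no spectrum on $i\R$ \cite{AB}. Polynomial stability holds if, in addition, $\|(i\omega-\cA)^{-1}\|$ grows at most polynomially in $|\omega|$ \cite[Thm.~2.4]{BT}.

A \emph{hidden mode} is a nonzero $x\in V$ with $\cC x=0$ and $\mathfrak a(x,\cdot)=\omega^2\langle x,\cdot\rangle_H$ for some $\omega>0$. The operator $\cA$ is injective, and by \eqref{eq:diss} an imaginary eigenvalue yields a hidden mode. Hence, \emph{if there is no hidden mode, then $\cA$ has no spectrum on $i\R$ and $T(t)$ is strongly stable.}

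The transverse components of a hidden mode are \emph{linear profiles}. By this we mean solutions of $w''''=k^4w$ with $w'(0)=w''(L)=w'''(L)=0$, for which we write $M=Dw''$ and $F=-Dw'''$. The \emph{cantilever frequencies} of a boom are the values $\omega>0$ with $1+\cos\Lambda\cosh\Lambda=0$.

\begin{lemma}\label{lem:linprof}
For each $\omega>0$ the linear profiles form a one-dimensional space. A nonzero real linear profile has $w(0)=0$ if and only if $\omega$ is a cantilever frequency, and then $M(0)F(0)>0$.
\end{lemma}
\begin{proof}
The conditions at $L$ give $w=P(\cosh s+\cos s)+Q(\sinh s+\sin s)$ with $s=k(L-\xi)$. The condition $w'(0)=0$ makes $(P,Q)$ a multiple of $(\cosh\Lambda+\cos\Lambda,\ \sin\Lambda-\sinh\Lambda)$. If $w\neq0$, then $(kw(0),M(0)/(Dk),F(0)/(Dk^2))$ is a nonzero multiple of
\[
(1+\cos\Lambda\cosh\Lambda,\ \ \sin\Lambda\sinh\Lambda,\ \ \sin\Lambda\cosh\Lambda+\cos\Lambda\sinh\Lambda).
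\]
If the first entry vanishes, then $\sin^2\Lambda=\tanh^2\Lambda$, and the product of the other two is $\sinh^2\Lambda\,(\sinh\Lambda-\sin\Lambda)/\cosh\Lambda>0$.
\end{proof}

\section{Stabilizability of the Satellite with Two Booms}\label{sec:two}

In this section the satellite is given by \eqref{eq:two} and the attitude is measured. The matrix $J$ is arbitrary, and ``almost all parameters'' refers to the Lebesgue measure for
\[
(m,\rho_1,\rho_2,D_1,D_2,L_1,L_2,r_1,r_2)\in(0,\infty)^9 .
\]
With $\chi_j$ from \eqref{eq:chi}, the nondegeneracy condition that we need is
\begin{equation}\label{eq:nondeg}
\gamma_1\ne\gamma_2,\qquad\text{where}\quad\gamma_j=\chi_j/r_j^2 .
\end{equation}
It involves neither $m$ nor the lengths. For Hookean booms it reads $r_1^2\rho_1D_1\ne r_2^2\rho_2D_2$.

\begin{theorem}\label{thm:main}
The following hold for the satellite \eqref{eq:two} with the attitude measurement.
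\begin{enumerate}[\rm(a)]
\item For almost all parameters, the linearized closed loop \eqref{eq:lin}--\eqref{eq:pd} is strongly and polynomially stable for all $\kappa_1,\kappa_2>0$.
\item If the booms are anharmonic and \eqref{eq:nondeg} holds, then there are periodic hidden motions of arbitrarily small energy, and no controller is locally stabilizing.
\item If the booms are Hookean and \eqref{eq:nondeg} holds, then there are periodic hidden motions with arbitrarily small deflections and slopes, and no controller is globally stabilizing. For almost every $L_2$, the other parameters being fixed, the energies of the periodic hidden motions are dense in $(0,\infty)$, and no controller is locally stabilizing.
\end{enumerate}
\end{theorem}

The proof has four steps. We first describe the solutions of \eqref{eq:ode} at high frequencies. Second, we solve the matching conditions \eqref{eq:match}, and find that the energy of the hidden motion is determined by the detuning between one mode of each boom. Third, we study the values of this detuning. Fourth, we show that it is almost never small enough to destroy the polynomial stability of the linearization.

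\begin{lemma}\label{lem:boom}
Fix a boom and $K>0$. There is $\nu_0$ such that for all
\[
\nu\ge\nu_0,\qquad 0<A\le K\nu^{-1/2},\qquad|\eta|\le K\nu^{-1}
\]
there are a number $\Delta=\Delta(\nu,A,\eta)\in\R$ and a solution of \eqref{eq:ode} on $[0,L]$ with
\[
\varphi(0)=0,\qquad F(0)=\nu^pA,\qquad w(0)=\eta F(0)/(Dk^3),
\]
which have the following properties.
\begin{enumerate}[\rm(i)]
\item $\Delta$ and $M(0)$ are continuous in $(\nu,A,\eta)$. If $\Delta=0$, then the solution is a profile.
\item $\Delta=\cos\big(\ell\nu(1+\chi A^2)+\eta\big)+O(A^2+\nu^{-2})$.
\item $0<M(0)/F(0)<2/k$ and $\sup(k|w|+|\varphi|+|\varphi'|/k)\lesssim\nu^{p-2}A$.
\item The energy of the boom in the motion \eqref{eq:ansatz} is
\[
\frac{L}{4\sqrt{\rho D}}\,\nu^{2p-2}A^2\,\big(1+O(\nu^{-1})\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Scaling.} Let $a=F(0)/(Dk^2)=\nu^{p-2}A/\sqrt{\rho D}$ and write
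\begin{equation}\label{eq:scale}
s=k\xi,\qquad\varphi=a\phi,\qquad M=Dka\mu,\qquad F=Dk^2af,\qquad w=av/k .
\end{equation}
In this proof primes denote derivatives in $s\in[0,\Lambda]$. System \eqref{eq:ode} becomes
\[
\phi'=\frac{G(ka\mu)}{ka},\qquad\mu'=-f\cos(a\phi),\qquad f'=-v,\qquad v'=\frac{\sin(a\phi)}a .
\]
We diagonalize its linear part by introducing $z\in\C$ and $q_\pm\in\R$ through
\begin{equation}\label{eq:diag}
\begin{aligned}
\phi&=\re z-q_+-q_-,&\qquad \mu&=-\im z-q_++q_-,\\
f&=\re z+q_++q_-,& v&=\im z-q_++q_- .
\end{aligned}
\end{equation}
In particular $2z=\phi+f+i(v-\mu)$. For $U=(z,q_+,q_-)$ we obtain
\begin{equation}\label{eq:U}
U'=\diag(i,1,-1)\,U+\cN(U),\qquad\cN=(\cN_0,\cN_+,\cN_-).
\end{equation}
We have $a\lesssim A$, and either $G$ is linear or $ka\lesssim A$. So $\cN$ and its derivative are $O(A^2)$ on bounded sets, and Taylor's formula gives
\[
\cN_0(z,0,0)=-\tfrac12\beta k^2a^2(\im z)^3-\tfrac i3a^2(\re z)^3+O(A^4).
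\]
The coefficients of $|z|^2z$ in $(\re z)^3$ and $(\im z)^3$ are $3/8$ and $-3i/8$. With $Z_3=z^3$, $Z_{-1}=|z|^2\bar z$ and $Z_{-3}=\bar z^3$, it follows that
\begin{equation}\label{eq:cubic}
\cN_0(z,0,0)=i\alpha|z|^2z+\sum_{n\in\{3,-1,-3\}}\alpha_nZ_n+O(A^4),
\end{equation}
where $\alpha_n=O(A^2)$ and
\begin{equation}\label{eq:alpha}
\alpha=\frac{a^2}{16}(3\beta k^2-2)=2\chi A^2+O(A^2\nu^{-2}).
\end{equation}

\emph{Step 2: Existence.} We impose $\phi(0)=0$, $f(0)=1$, $v(0)=\eta$ and $f(\Lambda)=\mu(\Lambda)$. With $z_0=\frac{1-i}2+i\eta$, these conditions read
\begin{equation}\label{eq:bc}
\begin{gathered}
z(0)=z_0+2iq_+(0),\qquad q_-(0)=\tfrac12-q_+(0),\\
q_+(\Lambda)=-\tfrac12\big(\re z(\Lambda)+\im z(\Lambda)\big).
\end{gathered}
\end{equation}
Multiply $\cN$ by a fixed smooth function of compact support that equals $1$ when $|z|,|q_\pm|\le2$. Then $\cN$ and its Lipschitz constant are $O(A^2)$ globally.

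If $\cN(U)$ is replaced by a given continuous function $g=(g_0,g_+,g_-)$, then
\begin{equation}\label{eq:duhamel}
\begin{aligned}
z(s)&=e^{is}z(0)+\int_0^se^{i(s-r)}g_0(r)\,dr,\\
q_-(s)&=e^{-s}q_-(0)+\int_0^se^{r-s}g_-(r)\,dr,\\
q_+(s)&=e^{s-\Lambda}q_+(\Lambda)-\int_s^\Lambda e^{s-r}g_+(r)\,dr .
\end{aligned}
\end{equation}
Together with \eqref{eq:bc} this gives one linear equation for $q_+(0)$, with coefficient $1+O(e^{-\Lambda})$. For large $\nu$ there is thus a unique solution $U=S(g)$.

For $1\le B\le\Lambda/2$ let $\|g\|_B=\sup_se^{-Bs/\Lambda}|g(s)|$. Each integral in \eqref{eq:duhamel} has norm at most $(\Lambda/B)\|g\|_B$, and $e^{s-\Lambda}e^B\le e^{Bs/\Lambda}$. Therefore
\[
\|S(g)-S(\tilde g)\|_B\le C_0\frac\Lambda B\|g-\tilde g\|_B
\]
with an absolute constant $C_0$. Since $\Lambda A^2\le\ell K^2$, we can fix $B$ so that $S\circ\cN$ is a contraction with constant $1/2$ for all large $\nu$. Its fixed point $U$ satisfies $\sup|U|\lesssim1$. After $[0,\Lambda]$ is rescaled to $[0,1]$, the contraction acts on a fixed Banach space and is continuous in $(\nu,A,\eta)$. Hence so is $U$.

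\emph{Step 3: Averaging.} By \eqref{eq:duhamel},
\begin{equation}\label{eq:q}
|q_+(s)|\lesssim e^{s-\Lambda}+A^2,\qquad|q_-(s)|\lesssim e^{-s}+A^2 .
\end{equation}
Thus $\|q_\pm\|_{L^1}\lesssim1$, and $\cN_0(U)-\cN_0(z,0,0)$ has $L^1$ norm $O(A^2)$. Also $z(0)=z_0+O(A^2+e^{-\Lambda})$ and $|z_0|^2=\frac12+O(\nu^{-1})$.

Let $[0,s_0]\subset[0,\Lambda]$ be the largest interval on which $|z|\le2$. There \eqref{eq:cubic} applies and $Z_n'=inZ_n+O(A^2)$. Since $\Lambda A^4\lesssim A^2$, the function
\[
\hat z=z-\sum_n\frac{\alpha_nZ_n}{i(n-1)}=z+O(A^2)
\]
satisfies
\[
\hat z'=i(1+\alpha|\hat z|^2)\hat z+\hat g,\qquad\|\hat g\|_{L^1(0,s_0)}\lesssim A^2 .
\]
As $\alpha$ is real, $|\hat z|$ varies by $O(A^2)$ on $[0,s_0]$, and so $|\hat z|^2=\frac12+O(\nu^{-1})$. For large $\nu$ this gives $|z|<1$ and $s_0=\Lambda$. Now \eqref{eq:bc} and \eqref{eq:duhamel} give $|q_\pm|<1$. The cutoff is therefore inactive, and $U$ solves the original system \eqref{eq:U}.

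Replacing $|\hat z|^2$ by $\frac12$ changes the equation for $\hat z$ by a term whose $L^1$ norm is $O(\Lambda A^2/\nu)=O(A^2)$. Using \eqref{eq:alpha}, we conclude that
\begin{equation}\label{eq:z}
z(s)=z_0e^{i(1+\chi A^2)s}+O(A^2+e^{-\Lambda}),\qquad0\le s\le\Lambda .
\end{equation}

\emph{Step 4: Conclusion.} Define $\Delta=2f(\Lambda)/|1-\eta+i\eta|$. Since $f(\Lambda)=\mu(\Lambda)$, property (i) holds. By \eqref{eq:diag},
\begin{equation}\label{eq:tip}
f(\Lambda)+\mu(\Lambda)=\re\big((1+i)z(\Lambda)\big)+2q_-(\Lambda).
\end{equation}
The number $(1+i)z_0=1-\eta+i\eta$ has argument $\eta+O(\nu^{-2})$, so \eqref{eq:q} and \eqref{eq:z} give (ii). Next, $kM(0)/F(0)=\mu(0)=1-\eta-4q_+(0)=1+O(\nu^{-1})$. Together with the boundedness of $U$ this gives (iii). Finally, the energy equals
\[
\frac{Dka^2}2\big(1+O(A^2)\big)\int_0^\Lambda(v^2+\mu^2)\,ds .
\]
Since $v^2+\mu^2=2(\im z)^2+2(q_--q_+)^2$, the integral is $\Lambda/2+O(1)$, and (iv) follows.
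\end{proof}

We turn to the matching conditions. For odd positive integers $n_1,n_2$ let
\[
\nu_j=\frac{\pi n_j}{2\ell_j},\qquad h_j=\frac{\rho_jr_j}{m\sigma_j\ell_j}\Big(\frac1{r_1}+\frac1{r_2}\Big),
\]
and define the \emph{detuning}
\begin{equation}\label{eq:delta}
\delta(n_1,n_2)=\nu_1(\nu_2-\nu_1)+h_2-h_1 .
\end{equation}
For large $n_j$ the number $\nu_j^2$ is close to a cantilever frequency of boom $j$, and $h_j$ accounts for the recoil of the hub. For use in Section \ref{sec:full}, the next lemma also allows $m=\infty$. In that case $h_j=0$, and \eqref{eq:matchF} means $w_1(0)=w_2(0)=0$.

\begin{lemma}\label{lem:match}
Assume \eqref{eq:nondeg} and let $K>1$. Suppose that $n_1,n_2$ are odd, that $n_1$ is sufficiently large depending on $K$, and that
\[
\tau_*=\frac{\delta(n_1,n_2)}{\gamma_2-\gamma_1}\qquad\text{satisfies}\qquad K^{-1}\le\tau_*\le K\nu_1 .
\]
Then for some $\nu=\nu_1+O(1)$ there are nonzero profiles of the two booms that satisfy \eqref{eq:match}. Their deflections and slopes are $O(\nu_1^{-1/2})$, and the total energy is
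\begin{equation}\label{eq:energy}
E=E_*\tau_*\nu_1^{2p-4}\big(1+O(\nu_1^{-1/2})\big),\qquad E_*=\sum_{j=1}^2\frac{L_j}{4r_j^2\sqrt{\rho_jD_j}} .
\end{equation}
\end{lemma}

\begin{proof}
We use three unknowns $\nu,\tau,t_3$ and apply Lemma \ref{lem:boom} to boom $j$ with
\[
A_1=\frac{\sqrt\tau}{r_1\nu_1},\qquad A_2=\frac{(1+t_3)\sqrt\tau}{r_2\nu_1},\qquad\eta_j=-\frac{\rho_j}{mk_j}\,\frac{A_1+A_2}{A_j}.
\]
Because $D_jk_j^4=\rho_j\omega^2$, this choice of $\eta_j$ gives \eqref{eq:matchF}. Since $r_2F_2(0)=(1+t_3)r_1F_1(0)$, condition \eqref{eq:matchM} is equivalent to $\Delta_3=0$, where
\[
\Delta_3=1+t_3-\frac{1+M_1(0)/(r_1F_1(0))}{1+M_2(0)/(r_2F_2(0))}.
\]
We therefore need a common zero of $\Delta_3$ and of the functions $\Delta_1,\Delta_2$ that Lemma \ref{lem:boom} assigns to the two booms.

In place of $(\nu,\tau)$ we use the coordinates
\[
t_j=\nu-\nu_j+\frac{\gamma_j\tau-h_j}{\nu_1},\qquad j=1,2 .
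\]
This affine change is invertible, since $t_2-t_1=(\gamma_2-\gamma_1)(\tau-\tau_*)/\nu_1$. With $C_1=6\max_j(r_j\sigma_j)^{-1}$, consider the box
\[
|t_1|\le\tau_*\nu_1^{-3/2},\qquad|t_2|\le\tau_*\nu_1^{-3/2},\qquad|t_3|\le C_1\nu_1^{-1}.
\]
On it $\tau=\tau_*(1+O(\nu_1^{-1/2}))$ and $\nu=\nu_1+O(1)$. Hence $A_j^2\lesssim\tau_*\nu_1^{-2}\lesssim\nu^{-1}$ and $\eta_j=O(\nu^{-1})$, so Lemma \ref{lem:boom} applies when $n_1$ is large. Moreover,
\[
\nu\chi_jA_j^2=\frac{\gamma_j\tau}{\nu_1}+O(\tau_*\nu_1^{-2}),\qquad\eta_j=-\frac{\ell_jh_j}{\nu_1}+O(\nu_1^{-2}).
\]
As $\tau_*\ge K^{-1}$, Lemma \ref{lem:boom}(ii) yields
\[
\Delta_j=\cos\Big(\frac{\pi n_j}2+\ell_jt_j\Big)+O(\tau_*\nu_1^{-2})=\pm\sin(\ell_jt_j)+O(\tau_*\nu_1^{-2})
\]
for $j=1,2$, where the sign depends only on $n_j$.

The half-width $\tau_*\nu_1^{-3/2}$ tends to zero and dominates the error term. So for large $n_1$ the function $\Delta_j$ is positive on one of the two faces where $t_j$ is extremal, and negative on the other. The same is true for $j=3$, because by Lemma \ref{lem:boom}(iii) the fraction in $\Delta_3$ differs from $1$ by at most $C_1/(2\nu_1)$. The Poincar\'e--Miranda theorem \cite{Kul} states that continuous functions on a box with these sign properties have a common zero.

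The bounds on deflections and slopes, and \eqref{eq:energy}, follow from Lemma \ref{lem:boom}(iii) and (iv). The kinetic energy of the hub is $(F_1(0)+F_2(0))^2/(2m\omega^2)$, which is smaller than the energy of the booms by a factor $O(\nu^{-2})$.
\end{proof}

The next lemma uses the standard correspondence between Diophantine approximation and the geodesic flow, for which we refer to \cite[Ch.~9]{EW}.

\begin{lemma}\label{lem:dio}
Fix all parameters except $L_2$, allowing $m=\infty$. For almost every $L_2$ the following hold.
\begin{enumerate}[\rm(i)]
\item Every real number is the limit of $\delta(n_1,n_2)$ along a sequence of odd pairs with $n_1\to\infty$.
\item Only finitely many odd pairs satisfy $|\delta(n_1,n_2)|\le n_1^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $\lambda=\ell_2/\ell_1$ is proportional to $L_2$, and
\begin{equation}\label{eq:affine}
\ell_2\,\delta(n_1,n_2)=\frac{\pi^2}{4\ell_1}\,n_1(n_2-\lambda n_1)+\ell_2h_2-\lambda\ell_1h_1,
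\end{equation}
where the products $\ell_jh_j$ do not depend on $L_2$.

(i) It suffices to prove the claim with $n_1(n_2-\lambda n_1)$ in place of $\delta$. Let $\Gamma$ be the group of matrices in $SL_2(\mathbb Z)$ that are congruent to $I$ modulo $2$. It is a lattice in $SL_2(\R)$, and it preserves the set $\mathcal O$ of column vectors with two odd entries. The flow $a_t=\diag(e^{-t},e^t)$ on $SL_2(\R)/\Gamma$ is ergodic for the finite invariant measure \cite[Ch.~9]{EW}. Hence for almost every $g$ the orbit $a_tg\Gamma$ visits every nonempty open set at arbitrarily large times.

Almost every $g$ has the form $g=Pu_\lambda$, with $P$ upper triangular and $u_\lambda=\big(\begin{smallmatrix}1&0\\-\lambda&1\end{smallmatrix}\big)$. Since $a_tPa_{-t}$ converges as $t\to\infty$, the above property holds for $g$ if and only if it holds for $u_\lambda$. By Fubini's theorem it holds for $u_\lambda$ for almost every $\lambda$.

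Fix such a $\lambda>0$ and let $\delta_0\in\R$. The cosets $g\Gamma$ for which $g\mathcal O$ meets a given open disc about $(1,\delta_0)$ form a nonempty open set. So there are times $t\to\infty$ and odd pairs with
\[
\big(e^{-t}n_1,\ e^t(n_2-\lambda n_1)\big)\to(1,\delta_0).
\]
Then $n_1,n_2\to\infty$ and $n_1(n_2-\lambda n_1)\to\delta_0$.

(ii) Let $\lambda$ range over a compact subinterval of $(0,\infty)$. The right side of \eqref{eq:affine} is affine in $\lambda$, with slope of modulus at least $\pi^2n_1^2/(4\ell_1)$. For each pair, the inequality thus holds on a set of measure $O(n_1^{-5/2})$. For given $n_1$ this set is empty except for $O(n_1)$ values of $n_2$. Since $\sum n_1^{-3/2}<\infty$, the Borel--Cantelli lemma gives the claim.
\end{proof}

\begin{lemma}\label{lem:nomode}
For almost all parameters there is no hidden mode.
\end{lemma}

\begin{proof}
In a hidden mode, the hub and both booms have a common axial displacement. Testing with the axial translation shows that it is zero. The real and imaginary parts of each transverse component are pairs of linear profiles that satisfy \eqref{eq:match}. We show that such a pair almost always vanishes.

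Fix all parameters except $r_1$ and $r_2$. The problem \eqref{eq:matchF} for linear profiles does not involve $r_1$ or $r_2$. It is the eigenvalue problem of $\mathfrak a$ restricted to $\theta=0$, so it has nonzero solutions for only countably many $\omega$. By Lemma \ref{lem:linprof}, a linear profile with $w(0)=F(0)=0$ vanishes. This has two consequences for a solution of \eqref{eq:matchF}. First, $w_2=0$ implies $w_1=0$, so for each $\omega$ the solution is unique up to a factor. Second, $F_1(0)=F_2(0)=0$ implies that the solution is zero.

For each of the countably many $\omega$, condition \eqref{eq:matchM} therefore confines $(r_1,r_2)$ to a line. The set of all parameters with a hidden mode is a countable union of compact sets, and by Fubini's theorem it has measure zero.
\end{proof}

\begin{lemma}\label{lem:poly}
If there is no hidden mode and Lemma \ref{lem:dio}{\rm(ii)} holds, then $T(t)$ is polynomially stable.
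\end{lemma}

\begin{proof}
Suppose that $\|(i\omega-\cA)^{-1}\|$, which is even in $\omega$, has no polynomial bound. Then there are frequencies $\omega\to\infty$ and unit vectors $(x,\dot x)$ with $(i\omega-\cA)(x,\dot x)\approx0$. Here $\approx$ denotes equality up to an error that decays faster than every power of $\omega$ along the sequence. We have $\dot x\approx i\omega x$, and \eqref{eq:diss} gives $\cC\dot x\approx0$. Hence $\theta\approx0$, and $\mathfrak a(x,\cdot)-\omega^2\langle x,\cdot\rangle_H\approx0$ as a functional on $H$.

The axial displacement vanishes because $x\in V_0$. So the real or imaginary part $(w_1,w_2)$ of some transverse component has $H^2$ norm at least a constant times $\omega^{-1}$. Integration by parts gives $w_j''''-k_j^4w_j\approx0$ in $L^2$. The boundary conditions of a linear profile and the conditions \eqref{eq:match} also hold up to $\approx$.

Convolution with the fundamental solution $-(e^{-k|\xi|}+\sin k|\xi|)/(4k^3)$ of $\partial_\xi^4-k^4$ maps $L^2(0,L)$ to $C^3[0,L]$ uniformly for $k\ge1$. After subtracting such a convolution we may assume that $w_j''''=k_j^4w_j$ exactly. We pass to the variables \eqref{eq:scale}--\eqref{eq:diag} with $a=1$ and $\varphi=w'$, and normalize so that $\max_j\sup|U_j|=1$. The normalizing factor is polynomially bounded, so all conditions still hold up to $\approx$.

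For each boom, $q_+(0)=e^{-\Lambda}q_+(\Lambda)\approx0$ and likewise $q_-(\Lambda)\approx0$. The boundary conditions then give
\begin{gather*}
z(0)\approx\tfrac{1-i}2f(0)+iv(0),\qquad q_-(0)\approx\tfrac12f(0),\\
q_+(\Lambda)\approx-\tfrac12\big(\re z(\Lambda)+\im z(\Lambda)\big).
\end{gather*}
Since $|z|$ is constant, $\sup|U|\lesssim|f(0)|+|v(0)|+o(1)$.

Now $F_j(0)=O(\nu^2)$, so \eqref{eq:matchF} gives $v_j(0)=O(\nu^{-1})$. Thus $\max_j|f_j(0)|$ is bounded below. As $M_j(0)=O(\nu)$, condition \eqref{eq:matchM} shows that both $|f_j(0)|$ are bounded below and that $r_1F_1(0)/(r_2F_2(0))=1+O(\nu^{-1})$. Using \eqref{eq:matchF} again, we get
\[
\eta_j:=\frac{v_j(0)}{f_j(0)}=-\frac{\ell_jh_j}\nu+O(\nu^{-2}).
\]
By \eqref{eq:tip}, the free end requires $\re\big((1-\eta_j+i\eta_j)e^{i\Lambda_j}\big)\approx0$. Hence there are odd integers $n_j$ with $\nu-h_j/\nu=\nu_j+O(\nu^{-2})$. Subtracting these two relations gives $\delta(n_1,n_2)=O(n_1^{-1})$ with $n_1\to\infty$. This contradicts Lemma \ref{lem:dio}(ii).
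\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) follows from Lemmas \ref{lem:dio}(ii), \ref{lem:nomode} and \ref{lem:poly}.

Assume \eqref{eq:nondeg}. Consecutive values of $\nu_2$ differ by $\pi/\ell_2$. For each large odd $n_1$ we can therefore choose an odd $n_2$ such that $\nu_2-\nu_1$ has the sign of $\gamma_2-\gamma_1$ and
\[
1\le|\nu_2-\nu_1|\le1+\pi/\ell_2 .
\]
Then $\tau_*>0$ and $\tau_*\asymp\nu_1$. Lemma \ref{lem:match} and Section \ref{sec:whirl} give a periodic hidden motion with deflections and slopes $O(\nu_1^{-1/2})$ and with energy $E\asymp\nu_1^{2p-3}$. For anharmonic booms $p=1$, so $E\to0$ as $n_1\to\infty$. By Lemma \ref{lem:hidden} this proves (b) and the first claim of (c).

For Hookean booms $p=2$. Let $L_2$ be as in Lemma \ref{lem:dio}(i) and let $E_1>0$. Choose odd pairs with $n_1\to\infty$ and $\delta(n_1,n_2)\to(\gamma_2-\gamma_1)E_1/E_*$. Then $\tau_*\to E_1/E_*$, and Lemma \ref{lem:match} gives hidden motions whose energies converge to $E_1$. Since $E_1$ was arbitrary, the energies are dense in $(0,\infty)$, and Lemma \ref{lem:hidden} completes the proof.
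\end{proof}

\begin{remark}
By Lemma \ref{lem:boom}(iii) and (iv), the curvatures and velocities in these motions are $O(\sqrt E)$ at every point. The hidden motions of small energy are thus close to rest in $C^2$, with uniformly small velocities. Their frequencies tend to infinity, and we make no claim about smallness in stronger norms.
\end{remark}

\section{Stabilization and Output Regulation with the Full Measurement}\label{sec:full}

The motions of Section \ref{sec:two} translate the hub, so an accelerometer could detect them. In this section the controller receives the full measurement, as in \cite{GHP}. We first give satellites for which this does not help. We then consider sinusoidal disturbances.

\subsection{Vibrations with the Hub at Rest}
With the full measurement the hub does not move in a hidden mode. By Lemma \ref{lem:linprof}, only booms for which $\omega$ is a cantilever frequency can then take part in the mode.

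Our first satellite carries two parallel pairs of identical opposite booms. Let $d$ be a unit vector, and for $j=1,2$ let $o_j\perp d$ and $r_j>0$. Boom $j+2$ is a copy of boom $j$, and
\begin{equation}\label{eq:four}
d_j=d,\qquad b_j=o_j+r_jd,\qquad d_{j+2}=-d,\qquad b_{j+2}=o_j-r_jd .
\end{equation}

\begin{theorem}\label{thm:four}
Consider the satellite \eqref{eq:four} with the full measurement. The linearized closed loop \eqref{eq:lin}--\eqref{eq:pd} is strongly stable for all but countably many $L_2$, the other parameters being fixed. Statements {\rm(b)} and {\rm(c)} of Theorem \ref{thm:main} hold for this satellite and this measurement.
\end{theorem}

\begin{proof}
Write $T_j=M_j(0)+r_jF_j(0)$. For all but countably many $L_2$, booms $1$ and $2$ have no common cantilever frequency. A hidden mode then involves one pair only, say $x_j=wv$ and $x_{j+2}=w\tilde v$. Here $w$ is a nonzero real linear profile with $w(0)=0$, and $v,\tilde v\in\C^3$ are orthogonal to $d$. Lemma \ref{lem:linprof} gives $F_j(0)\ne0$ and $T_j\ne0$. Balance of forces yields $\tilde v=-v$, and then balance of torques yields $2T_j\,d\times v=0$. So there is no hidden mode.

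For the nonlinear model we apply Lemma \ref{lem:match} with $m=\infty$. It gives cantilever profiles of booms $1$ and $2$ with a common frequency and $T_1=T_2$. Give boom $j+2$ the profile of boom $j$, and let booms $1,2,3,4$ whirl with the vectors $\be,-\be,-\be,\be$. By \eqref{eq:load} the forces cancel within each pair, and so do the torques due to $o_j$. The remaining torque is $2(T_1-T_2)\,d\times\be=0$. This is a hidden motion with the hub at rest, and its energy is twice \eqref{eq:energy}. The rest of the proof is that of Theorem \ref{thm:main}.
\end{proof}

With more booms, no symmetry is needed.

\begin{theorem}\label{thm:many}
Let $N\ge13$. There is an open dense set of placements $(b_j,d_j)_{j=1}^N\in(\R^3\times S^2)^N$, of full measure, for which the following holds with the full measurement and for all values of the other parameters. For every sufficiently large $\omega$ there is a hidden motion of period $2\pi/\omega$, so no controller is globally stabilizing. If the booms are anharmonic, its energy is $O(\omega^{-1/2})$, and no controller is locally stabilizing.

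In contrast, the linearized closed loop \eqref{eq:lin}--\eqref{eq:pd} is strongly stable whenever no two booms share a cantilever frequency.
\end{theorem}

\begin{proof}
Under the last assumption a hidden mode would involve a single boom. By Lemma \ref{lem:linprof} this boom would exert a nonzero force on the hub. So there is no hidden mode, which proves the last claim.

For the nonlinear model, choose unit vectors $v_j\perp d_j$ and define
\[
\varepsilon_j=v_j+i\,d_j\times v_j,\qquad W_j=(\varepsilon_j,\ b_j\times\varepsilon_j)\in\C^6 .
\]
Call a placement \emph{balanced} if there are $\zeta_j\in\C$ such that $\sum_j\zeta_jW_j=0$ and the vectors $\zeta_jW_j$ span $\C^6$ over $\R$. A change of $v_j$ multiplies $W_j$ by a number of modulus one, so this property does not depend on the $v_j$.

We first find one balanced placement, taking $\zeta_j=0$ for $j>13$. The triple $(b,d,v)$ ranges over a connected real-analytic manifold, and the corresponding vectors $W$ span $\C^6$ over $\C$. Choose the first six so that $W_1,\dots,W_6$ is a basis, and let $W_{j+6}=W_j$ for $j\le6$. Each coordinate of $W$ in this basis is an analytic function that is not identically zero. So we can choose $W_{13}=\sum_{j\le6}g_jW_j$ with all $g_j\ne0$. The numbers
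\[
\zeta_j^0=g_je^{2\pi i/3},\qquad\zeta_{j+6}^0=g_je^{-2\pi i/3}\quad(j\le6),\qquad\zeta_{13}^0=1
\]
show that this placement is balanced, the first twelve vectors $\zeta_j^0W_j$ being a real basis.

For a general placement, put $\zeta_j=\zeta_j^0\det(W_1,\dots,W_6)$ for $7\le j\le13$. Cramer's rule then gives $\zeta_1,\dots,\zeta_6$, polynomial in the $W_j$, with $\sum_j\zeta_jW_j=0$. The real determinant of $(\zeta_jW_j)_{j\le12}$ is an analytic function of $(b_j,d_j,v_j)_j$, and it is nonzero in the example. Hence the balanced placements contain an open dense set of full measure.

Now fix a balanced placement. We leave the booms with $\zeta_j=0$ at rest and omit them. The map
\[
\Phi_0(\psi)=\sum_j|\zeta_j|e^{i\psi_j}W_j
\]
vanishes at $\psi_j=\arg\zeta_j$, and its derivative there is onto $\C^6$. By the inverse function theorem and Brouwer's theorem, there is $\epsilon_0>0$ such that every continuous map uniformly within $\epsilon_0$ of $\Phi_0$ has a zero.

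Let $B\ge1$. As $\nu A_j^2$ runs through the interval from $B|\zeta_j|^2$ to $B|\zeta_j|^2+2\pi/(\ell_j|\chi_j|)$, the phase in Lemma \ref{lem:boom}(ii) changes by $2\pi$. For every sufficiently large $\nu$, the function $\Delta_j(\nu,A_j,0)$ thus has a zero there. This gives a cantilever profile of each boom, all of frequency $\omega=\nu^2$, with
\[
(\nu/B)^{1/2}A_j=|\zeta_j|+O(B^{-1}),\qquad0<M_j(0)/F_j(0)<2/k_j .
\]
Let boom $j$ whirl with $\be_j(t)=\re(e^{i(\omega t+\psi_j)}\varepsilon_j)$. By \eqref{eq:load}, the total force and torque on the hub are $B^{1/2}\nu^{p-1/2}\re(e^{i\omega t}\Phi(\psi))$, where
\[
\Phi(\psi)=\sum_j(\nu/B)^{1/2}A_je^{i\psi_j}\Big(W_j+\frac{M_j(0)}{F_j(0)}\,(0,\ d_j\times\varepsilon_j)\Big).
\]
Thus $|\Phi-\Phi_0|\le C(B^{-1}+\nu^{-1})$, with $C$ independent of $B$ and $\nu$. Fix $B>2C/\epsilon_0$. For every large $\nu$ the map $\Phi$ then has a zero, which gives a hidden motion. By Lemma \ref{lem:boom}(iv) its energy satisfies $E\asymp\nu^{2p-3}$, and Lemma \ref{lem:hidden} completes the proof.
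\end{proof}

\subsection{Output Regulation}
We finally take the reference signal to be zero and allow disturbances
\begin{equation}\label{eq:dist}
w_d(t)=\re\sum_{l=1}^n\hat w_le^{i\omega_lt},
\end{equation}
where $0<\omega_1<\dots<\omega_n$ are known and $\hat w_l\in\C^6$ are unknown. In \eqref{eq:lin}, $u$ is now replaced by $u+w_d$.

\medskip
\noindent\textbf{The Global Regulation Problem.} Find a controller using the full measurement such that $E(t)\to0$ for every disturbance \eqref{eq:dist} and every smooth closed-loop solution on $[0,\infty)$.
\medskip

The passive controller of \cite{GHP}, which comes from \cite{RW} and \cite{Pau}, acts on the velocity of the hub. If its integrator state is identified with $y=(c,\theta)$, it takes the form
\begin{equation}\label{eq:im}
\ddot z_l+\omega_l^2z_l=\dot y,\qquad u=-\kappa_1y-\kappa_2\dot y-\kappa_3\sum_{l=1}^n\dot z_l,\qquad\kappa_1,\kappa_2,\kappa_3>0 .
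\end{equation}
Part (a) below is a result of a known type (see \cite{Pau,LZW}) and is included for comparison.

\begin{theorem}\label{thm:reg}
The following hold for the full measurement.
\begin{enumerate}[\rm(a)]
\item For two opposite booms with $r_1,r_2\ge0$, the controller \eqref{eq:im} solves the global regulation problem for the linearized model, provided that no $\omega_l$ is a cantilever frequency.
\item For any number and placement of Hookean booms, suppose that $\omega_n$ exceeds the lowest cantilever frequency of some boom. Then no controller solves the global regulation problem for \eqref{eq:model}. With the controller \eqref{eq:im}, the closed loop has a periodic solution with $E>0$ even when $w_d=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Subtracting $\re(\hat w_le^{i\omega_lt}/(i\omega_l\kappa_3))$ from $z_l$ removes the disturbance. If the squared norm of the controller state is $\kappa_3\sum_l(|\dot z_l|^2+\omega_l^2|z_l|^2)$, the closed-loop generator satisfies the analogue of \eqref{eq:diss}. It is injective and has compact resolvent. It remains to exclude eigenvalues $i\omega$ with $\omega>0$. An eigenvector has $y=0$.

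If $\omega$ is one of the $\omega_l$, then the booms are at rest by Lemma \ref{lem:linprof}. So $u=0$, and all $z_l$ vanish. Otherwise all $z_l$ vanish at once, and we have a hidden mode. Each real transverse component of it satisfies $w_j(0)=0$, $F_1(0)=-F_2(0)$ and \eqref{eq:matchM}. By Lemma \ref{lem:linprof}, $M_j(0)+r_jF_j(0)$ has the sign of $F_j(0)$. This forces $F_1(0)=F_2(0)=0$, so the mode vanishes.

(b) Let $\omega=\omega_n$, and let $\omega_*<\omega$ be the lowest cantilever frequency of the boom in question. It is classical \cite{OT} that this boom has a nonzero cantilever profile of frequency $\omega$, and we recall a short proof. On the space of $\varphi\in H^1(0,L)$ with $\varphi(0)=0$, consider
\[
\mathcal I(\varphi)=\int_0^L\big(D\varphi'^2-\rho\omega^2w^2\big)d\xi,\qquad w(\xi)=\int_0^\xi\sin\varphi .
\]
Since $|w|\le L$, this functional is coercive. It is weakly lower semicontinuous, so it has a minimizer. If $w_*\neq0$ is a real linear profile of frequency $\omega_*$, then
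\[
\mathcal I(\epsilon w_*')=\epsilon^2\rho(\omega_*^2-\omega^2)\|w_*\|_{L^2}^2+O(\epsilon^4)<0
\]
for small $\epsilon>0$. So the minimizer is nonzero. With $M=D\varphi'$ and $F(\xi)=\rho\omega^2\int_\xi^Lw$, its Euler--Lagrange equation is $M'=-F\cos\varphi$ with $M(L)=0$. It is therefore a cantilever profile.

Let this boom whirl, and keep the hub and the other booms at rest. By \eqref{eq:load}, this solves \eqref{eq:model} precisely when $u+w_d$ equals a certain sinusoid $S(t)$ of frequency $\omega_n$. Take $w_d=S$. Any controller started in its nominal state sees the hub at rest and produces $u=0$. This gives a closed-loop solution with constant positive energy. For the last claim take $w_d=0$ and $z_l=0$ for $l<n$, and let $z_n$ be the free oscillation with $\kappa_3\dot z_n=-S$.
\end{proof}

In the last solution the internal model treats the reaction of the boom as a disturbance and cancels it. The regulation error is zero, and for that reason the vibration is never damped.

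\section{Conclusion}\label{sec:con}
For a satellite with undamped circular booms, visibility of all linear modes at the hub does not imply that the nonlinear model can be stabilized from hub measurements. With two booms and attitude sensors, local stabilization in the energy norm is impossible for almost all parameters, although the linearized closed loop is polynomially stable. With more booms, even complete knowledge of the motion of the hub can be insufficient. For Hookean booms, global regulation to rest is impossible above the first cantilever frequency. These results do not conflict with those of \cite{GHP}, where the model is linear and damped.

The construction uses both the absence of damping and the rotational symmetry of the cross section, so it does not apply to flat panels. Condition \eqref{eq:nondeg} excludes two booms that differ only in length. We have not determined how large the set of nondecaying initial states is. It also remains open whether two undamped booms can be stabilized using the full measurement when there are no disturbances.

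\end{document}
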